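\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,algorithm,algorithmic,enumerate}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{\bf Decentralized Non-Convex Optimization with Linearly Coupled Constraints: The Trade-off Between Rounds, Bits and Diameter in Fixed Local Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many communication rounds a network needs to find an $\epsilon$-Karush-Kuhn-Tucker solution when each agent has a smooth, lower bounded, non-convex cost in a fixed number $n$ of variables, and the variables are coupled by known linear constraints. In each round an agent may release $k$ arbitrary bits about its own cost, or make $k$ gradient or exact proximal calls. Computation and the relaying of released information are free, and a feasible starting point is given. On a graph of diameter $D$, we show that the optimal number of rounds is $D+D^{1-2/n}k^{-2/n}\epsilon^{-1}$ for $n\ge2$ and $D+k^{-1}\epsilon^{-1/2}$ for $n=1$. The upper bound loses logarithmic factors. The lower bound loses a factor $\epsilon^{\eta}$ for arbitrary $\eta>0$. It holds for all randomized algorithms, with a perfectly conditioned constraint matrix, on every connected graph whose size exceeds a constant depending on $n$ and $\eta$. In particular, for $n\ge2$, agents that know their costs completely and broadcast $k$ bits per round to everyone need about $k^{-2/n}\epsilon^{-1}$ rounds, and this is attainable.
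\end{abstract}

\section{Introduction}
In many networked systems each agent controls only a few quantities, and the difficulty comes from the constraints that tie the agents together. A standard model is
\[
{\sf (P)}\qquad \min_{x_1,\dots,x_N\in\R^n}\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Bx=\sum_{i=1}^N B_ix_i=q,
\]
where the smooth and possibly non-convex cost $f_i$ is private to agent $i$.

Zhang, Ge, Chang and Luo \cite{ZGCL} solve {\sf (P)} by the proximal dual consensus (PDC) method, which solves one strongly convex local subproblem per round, and by an inexact version (IPDC), which takes one gradient step. They bound the number of rounds needed for an $\epsilon$-Karush-Kuhn-Tucker (KKT) solution by $\mathcal O(1/\epsilon)$, and infer optimality from a lower bound of Sun and Hong \cite{SH}. They leave open the role of the graph and the design of optimal schemes.

The hard instances of \cite{SH} have a local dimension that grows with $1/\epsilon$, and the algorithms considered there form linear combinations of gradients. That bound therefore covers neither a fixed $n$ nor exact local solves. This paper asks how far the rate can be improved for fixed $n$ by more local work, longer messages, or better use of the time that messages spend crossing the network.

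\subsection{Related Works}
The lower bound of \cite{SH} builds on the high-dimensional construction of \cite{CDHS} and is of order $D/\epsilon$ on a path of diameter $D$. It was extended to affinely constrained composite problems in \cite{LLX}. For strongly convex costs, matching bounds for {\sf (P)} are given in \cite{YRK}, and bounds for feature-partitioned learning in \cite{CLZ}. These distributed and constrained lower bounds use high-dimensional variables and restrict the form of the updates.

Stationary points of a single function of fixed dimension were studied in \cite{Vav,BM,HZ}, and parallel queries in \cite{ZHTS}. The recent preprint \cite{Fixed} establishes the optimality of gradient descent in sufficiently large fixed dimension. These are the closest results in fixed dimension, but they count queries to one function, and an agent that knows this function needs no communication. Lower bounds on bits are known for convex optimization \cite{TL} and discrete local search \cite{BDN}. We know of no earlier result that determines the trade-off between rounds and local information for {\sf (P)}.

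\subsection{Contributions}
We determine this trade-off, up to factors $\epsilon^{-\eta}$ and logarithms, for every $n$, every budget $k$ and every connected graph with enough agents. For $n\ge2$, multiplying the budget by $k$ reduces the accuracy-dependent number of rounds by $k^{2/n}$ and no more. Likewise, the best dependence on the diameter is $D^{1-2/n}$ rather than $D$.

The main result is the lower bound (Theorem \ref{thm:lower}). It places no restriction on how the released bits are computed, and its hard instances use a number of agents that is independent of $\epsilon$. The matching algorithm (Theorem \ref{thm:upper}) needs common knowledge of $B$, unrestricted relaying and exhaustive search. Its purpose is to show that the lower bound is sharp, and it is not a practical replacement for PDC.

Several ideas come from elsewhere. Hiding a path in a smooth function goes back to \cite{Vav,BM}. Our recursion with checkpoints and backward computations is modeled on reversible simulation \cite{Ben}. The path is stored by additive secret sharing. Its analysis combines an entropy argument in the spirit of pointer chasing \cite{NW} with the standard product bound for the distance of a sum from the uniform law (see \cite{MPR}). The slowly increasing slopes in the algorithm are adapted from flow trapping \cite{BM,HZ}.

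{\bf Synopsis:} Section \ref{sec:ex} gives two examples. Section \ref{sec:main} states the model and the results. Section \ref{sec:proof} proves the lower bound from four lemmas, whose proofs are in the appendices. Section \ref{sec:con} concludes.

{\bf Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_P^2=x^\top Px$, $\mathbf 1$ is the all-one vector, $\mathbb I[\cdot]$ is an indicator, and $\Z_b$ is the group of integers modulo $b$. The \emph{cell} of a lattice point is the cube of points nearest to it. Entropies are in nats.

\section{Application Examples}\label{sec:ex}
{\bf Example 1 (Power dispatch).} A generator chooses its active power ($n=1$), or its active and reactive power ($n=2$). The linearized network equations are public and the generation cost is private. The budget $k$ measures how much of its cost curve the generator reports per round.

{\bf Example 2 (Vertical learning).} In the empirical risk problem of \cite{ZGCL}, agent $i$ owns $n$ features, their weights $w_i$ and a regularizer, and the constraint is $\sum_iB_iw_i=w_0$. The loss is a sum over the coordinates of $w_0$, so it can be divided among auxiliary agents with $n$ coordinates each. Our model describes the difficulty that remains, for general private losses and regularizers, after the feature matrices have been shared.

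\section{Main Results}\label{sec:main}
\subsection{Network Model and Assumptions}
\begin{Assumption}\label{as:graph}
The agents form a connected undirected graph of diameter $D\ge1$.
\end{Assumption}
\begin{Assumption}\label{as:smooth}
Each $\nabla f_i$ is $\gamma^+$-Lipschitz. A point $x^0$ is given with $Bx^0=q$ and $f(x^0)-\sum_i\inf f_i\le\Delta$.
\end{Assumption}
We use the solution concept of \cite{ZGCL}.
\begin{Definition}
A point $x$ is an $\epsilon$-KKT solution if $\|Bx-q\|^2\le\epsilon$ and $\|\nabla f(x)+B^\top y\|^2\le\epsilon$ for some $y$.
\end{Definition}

All agents know the graph, $B$, $q$, $x^0$, $\gamma^+$, $\Delta$, $\epsilon$ and a common random string. In each round of an \emph{algorithm with budget $k$}, every agent makes up to $k$ adaptive inquiries about its own cost, and then passes everything it has learned to its neighbors. An inquiry is of one of two kinds.
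\begin{itemize}
\item A \emph{bit} is the answer to an arbitrary yes/no question about $f_i$.
\item A \emph{call} returns $(f_i(y),\nabla f_i(y))$, or the minimizer of $f_i(x)+\frac12\|x-y\|_P^2$ for a matrix $P\succ0$ that makes this function strongly convex.
\end{itemize}
After a prescribed number of rounds, agent $i$ outputs $x_i$, which may depend on what it has learned and on all of $f_i$. The PDC and IPDC iterations make one call per round.

Put $T=\gamma^+\Delta/\epsilon$ and
\begin{equation}\label{eq:rate}
R^\star=D\big(1+\Psi(T,Dk)\big),\qquad
\Psi(T,K)=\begin{cases}\sqrt T/K,&n=1,\\ T/K^{2/n},&n\ge2.\end{cases}
\end{equation}

\subsection{Algorithm Development}
While one message crosses the graph, each agent can tabulate its cost at about $Dk$ points. As $f$ is separable, these tables describe $f$ on a ball in $\R^{Nn}$, and the network can search the ball for a long step. Given an integer $J\ge0$, set for $j=0,\dots,J$
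\[
\Delta_j=\frac{16^{J-j}\epsilon}{32\gamma^+},\qquad
R_j=\frac{2^{j+4}\Delta_j}{\sqrt\epsilon},\qquad
\lambda_j=\frac{\sqrt\epsilon}{2}(1-2^{-j}).
\]
The method is Algorithm \ref{alg}. Its tables are specified in Appendix \ref{app:upper}.

\begin{algorithm}[h]
\caption{Tabulation method for {\sf (P)}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $z=x^0$.
\FOR{$j=0,\dots,J$}
\REPEAT
\STATE Exchange tables defining a model $\hat f$ with $|\hat f(v)-f(z+v)+f(z)|\le\Delta_j/2$ for $\|v\|\le R_j$.
\STATE If some $v\in\ker B$ has $\|v\|\le R_j$ and $\hat f(v)+\lambda_j\|v\|\le-\frac32\Delta_j$, choose one by a common rule and set $z\leftarrow z+v$.
\UNTIL{no such $v$ was found}
\ENDFOR
\STATE Output $z$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}
\begin{Theorem}\label{thm:lower}
For every $n\ge1$ and $\eta\in(0,1)$ there are $N_0$ and $T_0$ with the following property. Take any connected graph with $N\ge N_0$ agents, any integer $k\ge1$, and any $\gamma^+,\Delta,\epsilon$ with $T\ge T_0$. Suppose that a randomized algorithm with budget $k$ outputs an $\epsilon$-KKT solution with probability at least $2/3$ on every instance that satisfies Assumption \ref{as:smooth} with $BB^\top=(\gamma^+)^2I$, $q=0$ and $x^0=0$. Then it uses at least $R^\star T^{-\eta}$ rounds.
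\end{Theorem}
{\bf Proof:} See Section \ref{sec:proof}. \done

\begin{Theorem}\label{thm:upper}
Let Assumptions \ref{as:graph} and \ref{as:smooth} hold, and let $T\ge1$ and $k\ge1$. For a suitable $J$, Algorithm \ref{alg} returns a feasible $\epsilon$-KKT solution with budget $k$ in at most $C_nR^\star\log^2(2NT)$ rounds, where $C_n$ depends only on $n$. It can be run with bits only, or with value and gradient calls only.
\end{Theorem}
{\bf Proof:} See Appendix \ref{app:upper}. \done

\begin{Corollary}
Let $n\ge2$, $N\ge N_0$ and $T\ge T_0$. Suppose that each agent knows its cost completely, has unlimited computing power, and broadcasts $k$ bits per round to all others. Then the optimal number of rounds lies between $(1+T/k^{2/n})T^{-\eta}$ and $C_n(1+T/k^{2/n})\log^2(2NT)$.
\end{Corollary}
{\bf Proof:} Each transmitted bit answers a question about the sender's cost, so Theorem \ref{thm:lower} applies with $D=1$. On the complete graph, Algorithm \ref{alg} relays nothing. \done

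\medskip
The cycle is the example used in \cite{ZGCL} to discuss connectivity. Taking $D=\lfloor N/2\rfloor$ gives the following.
\begin{Corollary}
Let $n\ge2$, $N\ge N_0$ and $T\ge T_0$. On a cycle with one call per round, the optimal number of rounds is $N+N^{1-2/n}T$, up to constants and the factors $T^{\eta}$ and $\log^2(2NT)$.
\end{Corollary}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:proof}
We store a random path in secret-shared tables and build a function whose approximate stationary points all reveal the end of the path. We then split this function into costs of $n$ variables, and show that the end cannot be learned quickly.

Fix an integer $L\ge4$, and let $d=8L+4$ and $\nu=dn$. A vector $z\in\R^\nu$ has $d$ parts $z^{(1)},\dots,z^{(d)}\in\R^n$. The letter $C$ denotes constants depending only on $n$ and $L$. The base $b$ is a power of $4$, sufficiently large in terms of $n$ and $L$. For $\ell\ge0$ put
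\[
\Gamma_\ell=b^{14+\ell},\qquad s_\ell=\sqrt{\Gamma_\ell},\qquad E_\ell=b^2\Gamma_\ell .
\]

\subsection{The Hidden Path}
A \emph{block of level $\ell$} is an interval $[t,t+b^\ell]\subseteq[0,b^L]$ with $b^\ell\mid t$. If $\ell\ge1$, it has $b$ children of level $\ell-1$. The block $[0,b^L]$ is \emph{hard}, and so are the first $b/2$ children of each hard block. All other blocks are \emph{easy}. Each hard block $I$ of level $\ell$ receives an independent vector $\xi_I$, uniform on $s_\ell\Z^\nu\cap[-b^{-8}\Gamma_\ell,b^{-8}\Gamma_\ell]^\nu$.

Define $\pi:\{0,\dots,b^L\}\to\R^\nu$ from the top down, starting with $\pi(0)=0$ and $\pi(b^L)=\xi_{[0,b^L]}$. Suppose that $\pi$ is known at the ends of a block of level $\ell\ge1$. Let its increment across each hard child $I$ be $\xi_I$. At the remaining multiples of $b^{\ell-1}$, interpolate linearly and round down to $s_{\ell-1}\Z^\nu$. The interpolation is over the second half of a hard block, and over the whole of an easy block. The path is
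\[
p(t)=t\Gamma_0\mathbf 1+\pi(t).
\]

\begin{Lemma}\label{lem:path}
\begin{enumerate}[(a)]
\item If $b^\ell\mid t$, then $p(t)\in s_\ell\Z^\nu$. Every coordinate of $p(t+1)-p(t)$ lies in $\{\Gamma_0-s_0,\Gamma_0,\Gamma_0+s_0\}$.
\item Let $I_{\ell_0}\subset\dots\subset I_L$ be hard blocks of levels $\ell_0,\dots,L$, and let $t_0$ be the start of $I_{\ell_0}$. The vectors $\xi_I$ with $\max I\le t_0$ determine $p$ on $[0,t_0]$. Conditionally on them, the $\nu$ coordinate paths are independent. If $t\ge\max I_{\ell_0}$ and $\ell\ge\ell_0$ is minimal with $t\in I_\ell$, then each coordinate of $p(t)$ takes any given value with conditional probability at most $b^{10}/s_\ell$.
\end{enumerate}
\end{Lemma}
{\bf Proof:} See Appendix \ref{app:path}. \done

\medskip
A \emph{table of level $\ell$} consists of $d$ \emph{shares}. Each share assigns a label in $\Z_b$ to every point of $s_\ell\Z^n\cap[-3\Gamma_L,3\Gamma_L]^n$, and the label $0$ to the other lattice points. The \emph{value} of the table at $a\in s_\ell\Z^\nu$ is the sum over $i$ of the label of $a^{(i)}$ in share $i$.

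A table has \emph{entries} at certain times $t$ divisible by $b^\ell$. An entry prescribes the value at $p(t)$. Given the path, all labels of all tables are drawn independently and uniformly, conditioned on the entries. By Lemma \ref{lem:path}(a), different entries involve disjoint sets of labels.

\subsection{The Potential Function}
Fix $C^\infty$ functions $\chi,\theta,\omega:\R\to[0,1]$. They equal $1$ for $|x|\le0.9$, $0.45$, $0.1$ and vanish for $|x|\ge1$, $0.55$, $0.2$, respectively, and $\sum_{j\in\Z}\theta(x-j)=1$. Let $\lambda(x)=\exp(-x^2/(1-16x^2))$ for $|x|<1/4$ and $\lambda(x)=0$ otherwise, and let $\lambda^\circ$ be its $1$-periodization. For $x\ge0$ we have $-\lambda'(x)\ge x\lambda(x)$ and $\lambda(x)\ge1-Cx^2$. Define the \emph{springs}
\[
h_\ell(x)=-2b\sum_{i=0}^{15+\ell}b^i\exp(-x^2/b^{2i}),\qquad H_\ell(v)=\sum_{c=1}^\nu h_\ell(v_c).
\]
The function $h_\ell$ is even and increasing on $[0,\infty)$, and
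\begin{equation}\label{eq:spring}
|h_\ell|\le4E_\ell,\qquad |h_\ell'|\le Cb,\qquad h_\ell'\ge1\ \text{ on }[1,\Gamma_{\ell+1}].
\end{equation}
For the last bound, use the term with $1/b<x/b^i\le1$.

A \emph{module} has a level $\ell$, a direction $\varsigma\in\{\pm1\}$, an input $X\in\R^\nu$, an output $Y\in\R^\nu$ and a real value $\Phi$. Its task is to pull $Y$ towards $p(t+\varsigma b^\ell)$ when $X$ is near $p(t)$.

\medskip\noindent\underline{\bf Level $0$}: The input carries, for each direction $\varsigma$ and coordinate $c$, a \emph{pointer table} of level $0$. Its entry at time $t$ is $(\varsigma[p(t+\varsigma)-p(t)]_c-\Gamma_0)/s_0$, whenever $t$ and $t+\varsigma$ lie in $[0,b^L]$. Set
\[
\Phi=\sum_{c=1}^\nu\sum_{e=-1}^1\mathbb I[\text{table $(\varsigma,c)$ has value $e$ in the cell of $X$}]\;h_0\big(Y_c-X_c-\varsigma(\Gamma_0+es_0)\big).
\]

\noindent\underline{\bf Level $\ell\ge1$}: Write $\Gamma=\Gamma_{\ell-1}$ and $s=s_{\ell-1}$. The module owns two \emph{registers} $z^0,z^1\in\R^\nu$ and a \emph{clock} $\tau$, which is stored as the coordinate $\Gamma\tau$. Register $z^\iota$ carries $(L+14)\nu+1$ \emph{check tables} of level $\ell-1$. Each has the entry $0$ at the times $jb^{\ell-1}$ with $j\equiv\iota\pmod2$. A lattice point is \emph{accepted} if all these tables have value $0$ there. Put
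\[
v^\iota=z^\iota-X-\varsigma\Gamma\tau\mathbf 1,\qquad
V^\iota=\mathbb I[\text{the cell of $z^\iota$ is accepted}]\prod_{c=1}^\nu\lambda^\circ(z^\iota_c/s)\,\chi(v^\iota_c/\Gamma).
\]
The module has \emph{slots} $j=-1,\dots,b+1$. For $0\le j\le b$ write $z_j=z^{j\bmod2}$ and $V_j=V^{j\bmod2}$. Set $V_{-1}=1$ and $V_{b+1}=0$.

There are four child modules of level $\ell-1$, one for each choice of input register and direction. The output of a child is the other register. For adjacent slots $j,j'\in\{0,\dots,b\}$, let $\Phi_{jj'}$ be the value of the child with input $z_j$ and direction $\varsigma(j'-j)$. At the two ends put
\[
\Phi_{-1,0}=H_\ell(z^0-X),\qquad \Phi_{b,b+1}=H_\ell(Y-z^0),\qquad \Phi_{0,-1}=\Phi_{b+1,b}=0 .
\]
The value of the module is
\begin{equation}\label{eq:module}
\Phi=\alpha_\ell E_\ell(\tau+3)\sum_{j}\theta(\tau-j)(1-2V_j)
+\sum_{|j-j'|=1}\omega\Big(\tau-\frac{j+j'}2\Big)V_j\big(\Phi_{jj'}-\beta_\ell E_\ell\big),
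\end{equation}
where the second sum is over ordered pairs. The constant $\beta_\ell$ is chosen so that $|\Phi_{jj'}|\le(\beta_\ell-1)E_\ell$, and $\alpha_\ell=8\beta_\ell\sup|\omega'|+2$. Since $bE_{\ell-1}=E_\ell$, induction shows that $\beta_\ell$ can be taken independent of $b$ and of the labels, and that
\begin{equation}\label{eq:bounds}
|\Phi|,\ |\partial_\tau\Phi|\le CbE_\ell,\qquad \|\nabla_X\Phi\|\le Cb^4,\qquad \|\nabla_Y\Phi\|\le Cb .
\end{equation}
Indeed, $X$ enters \eqref{eq:module} only through the factors $\chi$ and one spring, and $Y$ only through one spring. At level $0$ the gradient bounds hold inside each cell. This suffices, because such a module is multiplied by a factor $V_j$ that vanishes near the cell boundaries.

The first term of \eqref{eq:module} moves the clock forward when the registers sit on the path, and backward when they do not. The clock can stop only between a correct and an incorrect register. There the second term runs a child that corrects the latter.

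Take a root module with level $L$, $\varsigma=1$ and $X=Y=0$. Let $w$ collect the registers and clock coordinates of all modules in its tree. With $\vartheta_\ell=16^{\ell-L}/100$, define
\begin{equation}\label{eq:F}
F(w)=\Phi_{\rm root}+\sum_{\text{modules of level }\ell\ge1}\Big[\Gamma_{\ell-1}^2\dist^2(\tau,[-1,b+1])+\vartheta_\ell\sum_{\iota,c}\sqrt{1+(v^\iota_c)^2}\Big].
\end{equation}
We call the added terms \emph{walls} and \emph{tethers}. There are at most $C$ modules and tables.

Call the labels \emph{clean} if, for each register, every accepted point in $[-3\Gamma_L,3\Gamma_L]^\nu$ is the location of an entry of its check tables. At any other lattice point of this box, the check values are independent and uniform. Hence
\begin{equation}\label{eq:clean}
\Pr[\text{not clean}]\le C(7\Gamma_L)^\nu b^{-(L+14)\nu-1}\le C/b .
\end{equation}

\begin{Lemma}\label{lem:stat}
If the labels are clean and $\|\nabla F(w)\|\le1/b$, then the register $z^0$ of the root satisfies $\|z^0-p(b^L)\|_\infty\le b^4$.
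\end{Lemma}
{\bf Proof:} See Appendix \ref{app:stat}. \done

\subsection{Separation and Information Bounds}
The next lemma replaces $F$ by a sum of functions of $n$ variables. The powers of $b$ that it loses do not depend on $L$.

\begin{Lemma}\label{lem:sep}
There are a vector $\tilde w$ extending $w$, a number $N_1$ depending only on $n$ and $L$, and a function $\tilde F(\tilde w)=\sum_{i=1}^{N_1}f_i(A_i\tilde w)$ with $f_i:\R^n\to\R$, such that:
\begin{enumerate}[(a)]
\item The matrices $A_i$ do not depend on the path or the labels, and $\|A_i\|\le C$.
\item Each $\nabla f_i$ is $b^{10}$-Lipschitz, and $\sum_i(f_i(0)-\inf f_i)\le b^9\Gamma_L$.
\item Each $f_i$ is either fixed, or depends on a single share of a single table. In the latter case it is a sum of functions supported inside distinct cells, each determined by the label of its cell.
\item If $\|\nabla\tilde F(\tilde w)\|\le b^{-7}$, then $\|\nabla F(w)\|\le1/b$.
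\end{enumerate}
\end{Lemma}
{\bf Proof:} See Appendix \ref{app:sep}. \done

\medskip
Now consider $d$ parties, where party $i$ holds share $i$ of every table. In each \emph{phase} of a protocol, the parties simultaneously announce messages of fixed lengths that total at most $\kappa\ge1$ bits. A message is an arbitrary function of the sender's shares and of the messages of earlier phases.

\begin{Lemma}\label{lem:info}
If $1\le r\le\Psi(\Gamma_L,\kappa)/b^{25}$, then any function of the messages of $r$ phases equals the first coordinate of $p(b^L)$ with probability at most $C/b$.
\end{Lemma}
{\bf Proof:} See Appendix \ref{app:info}. \done

\subsection{Completion of the Proof}
We first show that $D$ rounds are necessary if $T>4$. Let $u$ and $u'$ be the first coordinates of two agents at distance $D$. Impose the single constraint $\gamma^+(u-u')/\sqrt2=0$. Give the first agent the cost $\frac{\gamma^+}2(u-a)^2$ with $a=\pm\sqrt{2\Delta/\gamma^+}$, and give the others zero cost. An $\epsilon$-KKT solution has $|u'-a|\le2\sqrt{2\epsilon}/\gamma^+<|a|$. With fewer than $D$ rounds, the law of $u'$ does not depend on the sign of $a$. So for one of the signs the success probability is at most $1/2$.

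Next let $L=\lceil63/\eta\rceil$ and $N_0=N_1+1$, and let $b$ be the largest power of $4$ with $b^{L+49}\le T$. It is as large as required once $T\ge T_0$. When $BB^\top=(\gamma^+)^2I$ and $q=0$, the feasibility condition reads $\dist(x,\ker B)\le\sqrt\epsilon/\gamma^+$. By rescaling variables and costs, which preserves $T$, we may therefore assume
\[
\gamma^+=b^{10},\qquad \epsilon=b^{-16},\qquad \Delta\ge b^9\Gamma_L .
\]

Use the $N_1$ terms of Lemma \ref{lem:sep} as agents. Add an \emph{observer} with zero cost, for which $A_i\tilde w$ is the first coordinate of the root register $z^0$, padded with zeros. Place these $N_0$ agents at pairwise distance at least $D'=\max\{1,\lfloor D/N_0\rfloor\}\ge D/(2N_0)$, using a shortest path of length $D$ if $D\ge N_0$. All other agents get $f_i=0$ and $A_i=0$.

Stack the $A_i$ into a matrix $A$, and choose $B$ with $\ker B=\mathrm{range}\,A$ and $BB^\top=(\gamma^+)^2I$. Assumption \ref{as:smooth} holds, and $B$ does not depend on the labels. If $x$ is an $\epsilon$-KKT solution, its projection $A\tilde w$ onto $\ker B$ satisfies $\|\nabla f(A\tilde w)+B^\top y\|\le2\sqrt\epsilon$. Multiplying by $A^\top$ gives $\|\nabla\tilde F(\tilde w)\|\le Cb^{-8}\le b^{-7}$. Suppose that the labels are clean. By Lemmas \ref{lem:stat} and \ref{lem:sep}, rounding the observer's first output coordinate to $s_0\Z$ then gives the first coordinate of $p(b^L)$.

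Fix the random string of the algorithm, and group the rounds into phases of $D'$ rounds. Within a phase, the inquiries of one of the $N_0$ agents cannot depend on answers that another of them obtains in the same phase. Answers about fixed costs can be computed by anyone.

Each inquiry about a label-dependent cost can be replaced by at most $\log_2b$ bits. This is clear for a bit. For a call at $y$, announce the label of the cell of $y$, which determines the value and the gradient. It also determines the proximal answer. To see this, let $g$ be the summand of $f_i$ in that cell, and minimize $g(x)+\frac12\|x-y\|_P^2$. A minimizer lies in the cell, since otherwise $\nabla g(x)=0$ and so $x=y$. It is thus a stationary point of the full subproblem, and hence its solution.

The algorithm therefore yields a protocol with $\kappa=bDk\ge N_0Dk\log_2b$, and the observer's output is a function of the messages. Let $r=\lfloor\Psi(\Gamma_L,\kappa)/b^{25}\rfloor$. If $r\ge1$, then by \eqref{eq:clean} and Lemma \ref{lem:info}, an algorithm with at most $rD'$ rounds succeeds on the random instance with probability at most $C/b<2/3$.

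Finally, $\Gamma_L\ge T/(Cb^{35})$, so $\Psi(\Gamma_L,\kappa)\ge\Psi(T,Dk)/(Cb^{36})$. If $\Psi(T,Dk)\ge b^{62}$, then $r\ge1$ and $rD'\ge D\Psi(T,Dk)/b^{62}$. In every case the number of rounds is at least
\[
\max\{D,\ D\Psi(T,Dk)/b^{62}\}\ \ge\ R^\star/b^{63}\ \ge\ R^\star T^{-\eta}.
\]
\done

\section{Conclusions}\label{sec:con}
We have determined the exponents of the round complexity of {\sf (P)} in the accuracy, the diameter and the local budget, for fixed $n$ and sufficiently many agents. For $n\ge2$, neither exact local solves nor any way of encoding a bounded number of bits per round improves the exponent of $1/\epsilon$ uniformly over the number of agents. A budget $k$ is worth a factor $k^{2/n}$, and the diameter costs $D^{1-2/n}$.

Several questions remain. The number $N_0$ is large and grows as $\eta\to0$, so the lower bound says nothing about small networks. The hard constraint is not a consensus constraint. We also do not know whether the upper bound can be attained with polynomial computation, or with limited relaying on general graphs.

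\appendix
\section{Proof of Lemma \ref{lem:path}}\label{app:path}
(a) The lattice property follows from the construction, as the lattices are nested and $s_\ell\mid\Gamma_\ell$. A hard block of level $0$ has $\xi_I=0$, because $b^{-8}\Gamma_0<s_0$. An easy block of level $0$ lies in the second half of a smallest hard block, say of level $\ell$. Across this half, each coordinate of $\pi$ changes by at most $\frac32b^{-8}\Gamma_\ell$, which is a slope of at most $3s_0/b$ per time step. Rounding at level $l$ changes a slope by at most $s_l/b^l=s_0b^{-l/2}$. So each coordinate of $\pi(t+1)-\pi(t)$ is a multiple of $s_0$ of absolute value less than $2s_0$.

(b) The interval $[0,t_0]$ is a union of hard blocks, which gives the first claim. The construction acts on each coordinate separately, which gives the second.

For the third, we show that for some $\ell'\in\{\ell-1,\ell\}$ with $\ell'\ge\ell_0$, after fixing all vectors other than $\xi_{I_{\ell'}}$,
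\begin{equation}\label{eq:affine}
\|p(t)-a\,\xi_{I_{\ell'}}-\text{constant}\|_\infty\le s_\ell\qquad\text{with a fixed }a\ge1/2 .
\end{equation}
If $\ell=\ell_0$, then $t=\max I_\ell$, and we take $\ell'=\ell$ and $a=1$. If $t$ lies in a hard child of $I_\ell$ after $I_{\ell-1}$, take $\ell'=\ell-1$ and $a=1$, since a shift in $s_{\ell-1}\Z^\nu$ commutes with the finer roundings. Otherwise $t$ lies in the second half of $I_\ell$. Up to a rounding error of at most $\sum_{l<\ell}s_l\le s_\ell$, $\pi(t)$ is then a convex combination of the values of $\pi$ at the middle and at the end of $I_\ell$. The first is a translate of $\xi_{I_{\ell-1}}$ and does not involve $\xi_{I_\ell}$. The second is a translate of $\xi_{I_\ell}$ and does not involve $\xi_{I_{\ell-1}}$. One of the two weights is at least $1/2$, which proves \eqref{eq:affine}.

A prescribed coordinate of $p(t)$ now confines the same coordinate of $\xi_{I_{\ell'}}$ to an interval of length $4s_\ell$. This interval contains at most $5\sqrt b$ of its possible values, of which there are at least $b^{-8}s_{\ell'}$. The probability is at most $5b^9/s_\ell\le b^{10}/s_\ell$. \done

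\section{Proof of Lemma \ref{lem:stat}}\label{app:stat}
The value of a module is affine in the value of each child, with a coefficient in $[0,1]$. Let the \emph{weight} $\mu$ of a module be the product of these coefficients along the path from the root. Apart from walls and tethers, the module's own variables enter $F$ only through $\mu\Phi$, and $\mu$ does not depend on them.

Say that a module of level $\ell$ is \emph{running at time $t$} if $b^\ell\mid t$, both $t$ and $t+\varsigma b^\ell$ lie in $[0,b^L]$, $\mu\ge1-(L-\ell)/b$, and $\|X-p(t)\|_\infty\le b^4$. We prove the following by induction on $\ell$.

\medskip\noindent{\bf Claim.} \emph{A running module has $\nabla_Y\Phi=a\nabla H_\ell(Y-\rho)$ for some $a\in[\frac12,1]$ and some $\rho$ with $\|\rho-p(t+\varsigma b^\ell)\|_\infty\le b^4$. If $\ell\ge1$, then $\rho=z^0$.}

\medskip
The root is running at time $0$, so the claim implies the lemma. For $\ell=0$, $X$ lies in the cell of $p(t)$, and the claim holds with $a=1$ and $\rho=X+p(t+\varsigma)-p(t)$. Let $\ell\ge1$, and put $p_j=p(t+\varsigma jb^{\ell-1})$ for $0\le j\le b$.

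\medskip\noindent\underline{\bf Step 1: The clock is in range.} By \eqref{eq:bounds}, all terms other than the wall have derivative at most $Cb^4$ in the coordinate $\Gamma\tau$. So $\Gamma\,\dist(\tau,[-1,b+1])\le Cb^4$, and $\tau\in[-1.1,b+1.1]$.

\medskip\noindent\underline{\bf Step 2: Each slot sees one point.} Slot $j$ contributes to \eqref{eq:module} only if $|\tau-j|\le0.7$. For such a slot with $0\le j\le b$, Lemma \ref{lem:path}(a) gives
\[
\|p_j-X-\varsigma\Gamma\tau\mathbf 1\|_\infty\le0.7\Gamma+b^{-6}\Gamma+b^4\le0.75\Gamma .
\]
Every other accepted point of this register is at $\ell_\infty$-distance at least $1.9\Gamma$ from $p_j$, by cleanness and the parity of the entries. So $\prod_c\chi(v_c^\iota/\Gamma)$ equals $1$ within distance $s$ of $p_j$, and $0$ within distance $s$ of the other accepted points. Therefore, for all values of $z_j$ and all nearby $\tau$,
\begin{equation}\label{eq:V}
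V_j=\prod_c\lambda\big([z_j-p_j]_c/s\big).
\end{equation}

\noindent\underline{\bf Step 3: A loaded slot is full or empty.} Call slot $j$ \emph{loaded} if $|\tau-j|\le0.6$. Then either $\theta(\tau-j)=1$ or one of the factors $\omega$ next to $V_j$ equals $1$. All contributions to the coefficient of $V_j$ in \eqref{eq:module} are nonpositive, so this coefficient is at most $-E_\ell$.

Let $0\le j\le b$, and consider the other contributions to $\nabla_{z_j}F$. Those in which $z_j$ is an input are at most $Cb^4V_j$. Those in which it is an output, or appears in an end spring or a tether, are at most $Cb$. By \eqref{eq:V}, $\|\nabla V_j\|\ge V_j\|z_j-p_j\|_\infty/s^2$. As $E_\ell/s^2=b^3$ and $\mu\ge1/2$, we obtain
\[
b^3V_j\|z_j-p_j\|_\infty\le C(b^4V_j+b).
\]
Hence the slot is either \emph{empty}, meaning $V_j\le b^{-5}$, or \emph{full}, meaning $\|z_j-p_j\|_\infty\le b^4$. In the second case $V_j\ge1-b^{-5}$, since $s\ge b^7$. We regard slot $-1$ as full and slot $b+1$ as empty.

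\medskip\noindent\underline{\bf Step 4: The clock is between a full and an empty slot.} If all loaded slots are full, the $\tau$-derivative of the first term of \eqref{eq:module} is $\alpha_\ell E_\ell(-1+\mathcal O(b^{-4}))$. That of the second term is at most $4\beta_\ell E_\ell\sup|\omega'|$ in absolute value. So $\partial_\tau\Phi\le-E_\ell$, which is $-b^3$ in the coordinate $\Gamma\tau$. The tethers contribute at most $C$. The wall contributes a nonpositive amount, since slot $b+1$ is not loaded. This contradicts $\|\nabla F\|\le1/b$. If all loaded slots are empty, the same argument applies with the signs reversed.

So there are two loaded slots, a full slot $j$ and an empty slot $j'$. Then $|\tau-(j+j')/2|\le0.1$. The factor $\omega$ of this pair equals $1$, and those of all other pairs vanish.

\medskip\noindent\underline{\bf Step 5: The empty slot is $b+1$.} Suppose not, and write $z=z_{j'}$. Either $j=-1$, or the child defining $\Phi_{jj'}$ is running. By the definition of $\Phi_{-1,0}$ or by induction, the contribution of $\Phi_{jj'}$ to $\nabla_zF$ is $a\nabla H_l(z-\rho)$, where $a\ge1/8$, $l\ge\ell-1$ and $\|\rho-p_{j'}\|_\infty\le b^4$.

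As the slot is empty, \eqref{eq:V} gives a coordinate $c$ for which $\delta=[z-p_{j'}]_c$ satisfies $|\delta|>b^5$. Assume $\delta>b^5$, the other sign being symmetric. The derivative $\partial F/\partial z_c$ has four parts:
\begin{enumerate}[(i)]
\item the spring above, which is nonnegative, and is at least $1/8$ if $\delta\le2\Gamma$, by \eqref{eq:spring};
\item the derivative through $V_{j'}$, which is nonnegative by \eqref{eq:V} and the sign of its coefficient;
\item the derivative through the input of $\Phi_{j'j}$, of size at most $Cb^4V_{j'}\le C/b$;
\item the tether of $z$, of size at most $\vartheta_\ell$, and at most four tethers of children, of total size at most $\vartheta_\ell/4$.
\end{enumerate}
If $\delta\le2\Gamma$, the sum is at least $1/8-1/80-C/b$. If $\delta>2\Gamma$, then (iii) vanishes and the offset $v_c^\iota$ of $z$ exceeds $\Gamma$. The tether of $z$ then contributes at least $\vartheta_\ell/2$, and the sum is at least $\vartheta_\ell/4$. Both bounds exceed $1/b$, a contradiction.

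Thus $j=b$ and $j'=b+1$. Since $b$ is even, $z_b=z^0$, and $\nabla_Y\Phi=V_b\nabla H_\ell(Y-z^0)$. This proves the claim. \done

\section{Proof of Lemma \ref{lem:sep}}\label{app:sep}
\noindent\underline{\bf Step 1: Reading the labels.} Fix a smooth $\phi:\R^n\to\R$ with support inside $(-\frac12,\frac12)^n$ and with $\phi(y)=y_1$ on $[-\frac13,\frac13]^n$. Consider share $i$ of a table with lattice spacing $s$, carried by a register $z$. Write its labels as $\sigma(a)\in\{0,\dots,b-1\}$, and define
\[
g(y)=-\frac{s^2}{b^2}\sum_a\sigma(a)\phi\Big(\frac{y-a}s\Big),\qquad
\bar g(y)=\min_{u\in\R^n}\Big\{\tfrac12\|u\|^2+g(y+u)\Big\}.
\]
We have $\|\nabla^2g\|\le C/b\le1/2$. So the minimizer $u^*(y)$ is unique, $\nabla\bar g$ is $1$-Lipschitz, and $|g|,|\bar g|\le Cs^2/b$. By the single-cell argument at the end of Section \ref{sec:proof}, $y+u^*(y)$ lies in the cell of $y$ and depends only on its label. Also $\bar g$ vanishes off the support of $g$. Hence both $g$ and $\bar g$ have the form required in (c). If $\|y-a\|_\infty\le s/4$, then $u^*(y)=(\sigma(a)s/b^2,0,\dots,0)$.

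Introduce a variable $u_i\in\R^n$ for this share, and put
\[
\Pi=\tfrac12\|u_i\|^2+g(z^{(i)}+u_i)-\bar g(z^{(i)}).
\]
This function is nonnegative, vanishes at $u_i=u^*$, is $\frac12$-strongly convex in $u_i$, and has a $C$-Lipschitz gradient. Consequently
\begin{equation}\label{eq:Pi}
\|u_i-u^*\|\le2\|\nabla_{u_i}\Pi\|,\qquad \|\nabla\Pi\|\le C\|\nabla_{u_i}\Pi\| .
\end{equation}
Let $\omega^\circ$ be the $b$-periodization of $\omega$. Acceptance is a product of indicators that a table has value $0$. In $\Phi_{\rm root}$, replace each indicator that a table has value $e$ by the \emph{decoder}
\[
\omega^\circ\Big(\frac{b^2}s\sum_{i=1}^d[u_i]_1-e\Big).
\]
Call the result $\Phi'$. It does not depend on the labels. Let $F_1$ be $F$ with $\Phi'$ in place of $\Phi_{\rm root}$, plus $b^9\Pi$ for every share.

Suppose that $\|\nabla F_1\|\le b^{-2}$. If $z$ belongs to a module of level $\ell$, then $\|\nabla_{u_i}\Phi'\|\le CbE_\ell\cdot b^2/s=Cb^6s$. By \eqref{eq:Pi}, $\|u_i-u^*\|\le Cs/b^3$. There are two cases for each register $z$.
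\begin{itemize}
\item If $z$ is within $\ell_\infty$-distance $s/4$ of a lattice point, the arguments of its decoders are within $C/b$ of the intended integers. The decoders are then locally constant and equal to the indicators.
\item Otherwise $\prod_c\lambda^\circ(z_c/s)$ vanishes near $z$. This factor multiplies every decoder of $z$.
\end{itemize}
Hence $\nabla_u\Phi'=0$ and $\nabla_w\Phi'=\nabla\Phi_{\rm root}$. It follows that $b^9\|\nabla_{u_i}\Pi\|\le b^{-2}$, and \eqref{eq:Pi} gives $\|\nabla F\|\le Cb^{-2}\le1/b$.

\medskip\noindent\underline{\bf Step 2: Removing the products.} Expand $\Phi'$. In \eqref{eq:module}, collect the slots that use the same register, and the pairs that use the same child, into a single function of $\tau$. Divide each function that contains $\tau+3$ by $2b$, and move this factor into the coefficient. Expand each spring into its Gaussians. We obtain a number of terms that depends only on $n$ and $L$, each of the form
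\[
c\prod_{i=1}^m\varphi_i(x_i),\qquad x_i=\frac{\text{an affine form with gradient norm at most }C}{\varrho_i},\qquad m\le C,\quad \varrho_i\ge1 .
\]
Here $|\varphi_i|\le1$, and each derivative of $\varphi_i$ is bounded independently of $b$. Each $\varphi_i$ is periodic with period at most $b$, or is supported in an interval of length $2b$, or is $e^{-x^2}$. Moreover,
\begin{equation}\label{eq:coef}
b\le|c|\le Cb^3\Gamma_L,\qquad |c|\le Cb^8\varrho_i^2\quad\text{for all }i .
\end{equation}
Indeed, a term that ends in a module of level $\ell$ has $|c|\le CbE_\ell$. Its non-Gaussian factors have $\varrho_i\ge s_{\max\{\ell-1,0\}}/b^2$. If it has a Gaussian factor of scale $\varrho$, then $|c|=2b\varrho$.

For $e\in\{\pm1\}^m$ let $P_e=\prod_i(2+e_i\varphi_i)\in[1,3^m]$. Then
\[
c\prod_i\varphi_i=2^m|c|+2^{-m}\sum_e\Big(c\prod_ie_i-|c|\Big)P_e .
\]
Up to a constant, $\Phi'$ is thus a sum of terms $-c'e^S$, where $c'=2^{1-m}|c|\ge1$, $S=\sum_i\psi_i(x_i)$ and $\psi_i=\log(2\pm\varphi_i)$.

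Choose $Q$ with $1/C\le Q''\le C$ that equals $v\log v-v$ on $[1,3^m]$. Then $Q(v)-vS$ has minimum $-e^S$, attained at $v=e^S$. Write $\psi_i=a_i+\Xi_i'$, where $a_i$ is the mean of $\psi_i$ in the periodic case and $\log2$ otherwise. We can take $|\Xi_i|\le Cb$. Let $P=L+20$, and choose $\zeta_0,\dots,\zeta_P$ with $\sum_j\zeta_jj^l=\mathbb I[l=1]$ for $l=0,\dots,P$. Replace $-c'e^S$ by
\[
G=c'\Big[Q(v)-v\sum_ia_i-b\sum_{i}\sum_{j=0}^P\zeta_j\,\Xi_i(x_i+jv/b)\Big],
\]
where $v$ is a new variable, stored as the coordinate $\sqrt{c'}\,v$. Let $\tilde F$ be the function obtained from $F_1$ by all these replacements.

By Taylor's theorem, for $|v|\le C$ the bracket equals $Q(v)-vS+\mathcal O(b^{-P})$, and the same holds for its first derivatives in $v$ and the $x_i$. Suppose that $\|\nabla\tilde F\|\le b^{-7}$. The $v$-derivative of the bracket is $Q'(v)$ plus a bounded term, so $|v|\le C$. It follows that $|v-e^S|\le C(b^{-7}/\sqrt{c'}+b^{-P})$. By \eqref{eq:coef}, the gradients of $G$ and of $-c'e^S$ in the variables of $F_1$ differ by at most
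\[
\frac{Cc'}{\min_i\varrho_i}\Big(\frac{b^{-7}}{\sqrt{c'}}+b^{-P}\Big)\le Cb^{-3}.
\]
So $\|\nabla F_1\|\le b^{-2}$, and (d) follows from Step 1.

\medskip\noindent\underline{\bf Step 3: The summands.} Each $b^9\Pi$ is a sum of three functions of $n$ linear forms. They have $Cb^9$-Lipschitz gradients, and their values at $0$ exceed their infima by at most $Cb^8\Gamma_L$.

Every other summand of $\tilde F$ is a fixed function of one linear form, which we normalize and pad with zeros. By \eqref{eq:coef}, the terms containing $\Xi_i$ have second derivative at most $Cb^9$ and absolute value at most $Cb^5\Gamma_L$. The terms $c'(Q(v)-v\sum_ia_i)$ have second derivative at most $C$, and their values at $0$ exceed their minima by at most $Cc'$. Walls and tethers have $C$-Lipschitz derivatives and are minimal at $0$. This proves (a)--(c). \done

\section{Proof of Lemma \ref{lem:info}}\label{app:info}
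Put $K_\ell=(s_\ell/b^{11})^n$, and let $\ell_0$ be minimal with $K_{\ell_0}\ge\kappa$. The hypothesis on $r$ gives $1\le\ell_0\le L$, and minimality gives $\Gamma_{\ell_0}\le b^{23}\kappa^{2/n}$. Hence
\begin{equation}\label{eq:room}
b^{L-\ell_0}\ge b^2r,\qquad K_\ell\,b^{L-\ell}\ge b^2r\kappa\quad(\ell_0\le\ell\le L).
\end{equation}
For the second inequality, note that $K_\ell b^{-\ell}$ is smallest at $\ell_0$ if $n\ge2$, and at $L$ if $n=1$. Call the $(b/2)^{L-\ell_0}$ hard blocks of level $\ell_0$ \emph{leaves}.

Let $\sigma_i$ be the input of party $i$. A \emph{site} is a point $x\in s_0\Z^n\cap[-3\Gamma_L,3\Gamma_L]^n$, and $\sigma_i(x)$ is the vector of all labels that party $i$ holds at $x$. The \emph{deficiency} of a random vector of labels is the logarithm of the number of its conceivable values, minus its entropy. Conditional deficiency is defined with conditional entropy. Deficiency is nonnegative and obeys the chain rule. It cannot increase when labels or conditioning are dropped.

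We construct an experiment that generates the labels gradually and may abort.

\medskip\noindent\underline{\bf Ticks.} The experiment draws the path and maintains sets $S_1,\dots,S_d$ of possible inputs, which are initially unrestricted. To \emph{observe} a function of $\sigma_i$ means to sample its value under the uniform law on $S_i$, independently for different parties, and to shrink $S_i$ accordingly. We first observe all sites with negative first coordinate. Then we perform \emph{ticks} $t=0,\dots,b^L$ in order.

At tick $t$, let $\mathbb G$ be the product of one copy of $\Z_b$ for each table with an entry at time $t$, and let $v\in\mathbb G$ list the prescribed values. Let $y_i\in\mathbb G$ be the labels of party $i$ in these tables at $p(t)^{(i)}$, and let $P_i$ be their law under the uniform law on $S_i$. Under $\prod_iP_i$, let $g$ and $g'$ be the densities of $\sum_{i\le d/2}y_i$ and $v-\sum_{i>d/2}y_i$ relative to the uniform law on $\mathbb G$. Choose $(y_1,\dots,y_d)$ with probability
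\begin{equation}\label{eq:couple}
\prod_iP_i(y_i)\cdot\frac{|\mathbb G|\;\mathbb I[\sum_iy_i=v]}{\max\{1,g(u)\}\max\{1,g'(u)\}},\qquad u=\sum_{i\le d/2}y_i,
\end{equation}
and abort with the remaining probability. Shrink the sets $S_i$. Then observe, for each $i$, all sites whose first coordinate is smaller than that of $p(t+1)^{(i)}$. At the last tick, observe all remaining sites.

The total mass of \eqref{eq:couple} is the average of $\min\{1,g\}\min\{1,g'\}$. If $U$ is the uniform law, then $(P-U)*(P'-U)=P*P'-U$ for any laws $P,P'$ on $\mathbb G$. Therefore the tick aborts with probability at most
\begin{equation}\label{eq:abort}
\prod_{i\le d/2}\|P_i-U\|_1+\prod_{i>d/2}\|P_i-U\|_1 .
\end{equation}

\noindent\underline{\bf Moves.} The ticks are grouped into \emph{moves}. A move begins when the next tick $t_0$ is the start of a leaf. Let $I_{\ell_0}\subset\dots\subset I_L$ be this leaf and its ancestors. Let $W_{i\ell}$ be the set of unobserved sites of party $i$ whose first coordinate is less than $[p(\min I_\ell)^{(i)}]_1+2\Gamma_\ell$. Write $\df_i(W)$ for the deficiency of $\sigma_i(W)$ under the uniform law on $S_i$.
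\begin{itemize}
\item If $\df_i(W_{i\ell})>K_\ell$ for some $i$ and some $\ell\ge\ell_0$, take the least such $\ell$ and make a \emph{skip of level $\ell$}. This performs the ticks before the first leaf that starts at or after $\min I_\ell+3b^\ell$.
\item Otherwise make a \emph{talk}. This performs the ticks before the next leaf, and then observes the messages of the next phase of the protocol.
\end{itemize}
If the required leaf does not exist, perform all remaining ticks and call the run \emph{exhausted}. After $r$ talks, also perform all remaining ticks.

The experiment has three properties.
\begin{enumerate}[(E1)]
\item \emph{The probability of ending without an abort at a given path and given inputs is at most their true probability.} Indeed, the path and the inputs determine the run. Drop the denominators in \eqref{eq:couple}. The product of the step probabilities then telescopes to the uniform probability of the inputs, times $b^{\#\text{entries}}$, times the indicator that all entries hold. This is their true conditional law given the path.
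\item \emph{For either half of the parties, each step has a marginal bounded pointwise by that of independent observations.} This follows by summing \eqref{eq:couple} over the other half. By multiplying, the same domination holds along any prescribed sequence of steps.
\item \emph{At the start of a move, the vectors $\xi_I$ with $\max I>t_0$ have their original law, conditionally on the other vectors and on the run so far.} This holds because the run has used the path only on $[0,t_0]$.
\end{enumerate}

\noindent\underline{\bf Aborts are rare.} Before the first messages, every $P_i$ is uniform and no abort occurs. Now fix the state at the start of a talk. Consider a tick $t$ that comes after the messages of this talk and before any further messages. Then $t\ge\max I_{\ell_0}$. Let $\ell\ge\ell_0$ be minimal with $t\in I_\ell$, so that $p(t)^{(i)}\in W_{i\ell}$.

By (E2) and (E3), it suffices to bound the expectation of each product in \eqref{eq:abort} when the $\sigma_i$ are uniform on the current sets $S_i$, independently of each other and of the path. By Lemma \ref{lem:path}(b), the factors are then independent.

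Let $m_i$ be the message of party $i$ in this talk. It is a fixed function of $\sigma_i$. Order the sites lexicographically, and let $c_i(x)\ge0$ be the deficiency of $\sigma_i(x)$ conditional on $m_i$ and on all earlier sites. Since $W_{i\ell}$ is an initial segment of the unobserved sites, the chain rule gives
\[
\sum_{x\in W_{i\ell}}c_i(x)\le\df_i(W_{i\ell})+\kappa\le2K_\ell .
\]
At tick $t$, we have observed only $m_i$ and sites that precede $p(t)^{(i)}$. So, given the path, the expected relative entropy of $P_i$ from $U$ is at most $c_i(p(t)^{(i)})$. By Lemma \ref{lem:path}(b),
\[
\mathbb E\,c_i\big(p(t)^{(i)}\big)\le(b^{10}/s_\ell)^n\cdot2K_\ell\le2/b .
\]
The inequalities of Pinsker and Jensen give $\mathbb E\|P_i-U\|_1\le(4/b)^{1/2}$. We sum over the $r\le b^L$ talks and the $b^L+1$ ticks. Since $d/4=2L+1$,
\[
\Pr[\text{abort}]\le2b^L(b^L+1)(4/b)^{d/4}\le C/b .
\]

\noindent\underline{\bf Exhaustion is rare.} Let $Z\ge0$ be the sum over the parties of the deficiency of all their unobserved sites, and set $Z=0$ after an abort. Initially $Z=0$.

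Under independent observations, the chain rule shows that observing a set $W$ of sites lowers the expected contribution of party $i$ by $\df_i(W)$. The messages of a phase raise the expected sum by at most $\kappa$. By (E2), the resulting upper bounds on the expectation of $Z$ after a move also hold in the experiment. By Lemma \ref{lem:path}(a), a skip of level $\ell$ observes all of $W_{i\ell}$. So it lowers $Z$ by at least $K_\ell$ in expectation, while a talk raises it by at most $\kappa$.

It follows that the sum of $K_\ell$ over all skips has expectation at most $r\kappa$. With probability at least $1-1/b$, this sum is at most $br\kappa$. A talk passes one leaf, and a skip of level $\ell$ passes at most $3b^{\ell-\ell_0}$ leaves. On this event, \eqref{eq:room} bounds the total number of leaves passed by
\[
b^{L-\ell_0}\big(b^{-2}+3b^{-1}\big)<(b/2)^{L-\ell_0},
\]
so the run is not exhausted.

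\medskip\noindent\underline{\bf The guess is wrong.} If the run completes $r$ talks without exhaustion, the guess is determined at the start of a leaf. As in (E3), the vector $\xi_{[0,b^L]}$ still has its original law at that moment. Its first coordinate is uniform on at least $b^{-8}s_L\ge b$ values. So with probability at least $1-C/b$, the experiment ends without abort or exhaustion and with a wrong guess. The observed messages are those that the protocol sends on the final inputs. By (E1), the true probability of a wrong guess is at least $1-C/b$. \done

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
In this appendix $C$ depends only on $n$. Put $\Lambda=\log(2NT)$, and assume $16^J\le T$.

\medskip\noindent\underline{\bf Steps.} Given the accuracy of the model, a successful step of stage $j$ satisfies
\begin{equation}\label{eq:succ}
f(z+v)+\lambda_j\|v\|\le f(z)-\Delta_j .
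\end{equation}
At the end of the stage,
\begin{equation}\label{eq:fail}
f(z+v)+\lambda_j\|v\|>f(z)-2\Delta_j\qquad\text{for all }v\in\ker B\text{ with }\|v\|\le R_j .
\end{equation}
Stage $0$ thus has at most $32T/16^J+1$ steps.

Let $j\ge1$, and let stage $j$ start at $\bar z$. After $a$ successful steps, \eqref{eq:succ} gives $f(z)+\lambda_j\|z-\bar z\|\le f(\bar z)-a\Delta_j$. As long as $\|z-\bar z\|\le R_{j-1}$, comparison with \eqref{eq:fail} for stage $j-1$ yields
\[
2^{-j-1}\sqrt\epsilon\,\|z-\bar z\|+a\Delta_j<2\Delta_{j-1}.
\]
So $a<32$ and $\|z-\bar z\|<R_{j-1}/2$. Since $R_j=R_{j-1}/8$, the next iterate is again within $R_{j-1}$ of $\bar z$. By induction, stage $j$ has at most $33$ steps.

The output is feasible. Suppose that the projection of $\nabla f(z)$ onto $\ker B$ has norm greater than $\sqrt\epsilon$. Take $v$ opposite to this projection, with $\|v\|=\sqrt\epsilon/(2\gamma^+)\le R_J$. Then
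\[
f(z+v)+\lambda_J\|v\|-f(z)\le\frac{\epsilon}{\gamma^+}\Big(-\frac12+\frac18+\frac14\Big)<-2\Delta_J,
\]
contrary to \eqref{eq:fail}. Hence the output is an $\epsilon$-KKT solution.

\medskip\noindent\underline{\bf Tables.} In stage $j$ put $h=2^j/(8\cdot4^J)$. For each radius $\varrho=2^{-a}R_j$ with $0\le a\le\lceil\log_2\sqrt N\rceil$, take an $(h\varrho/2)$-net of the ball of radius $\varrho$ in $\R^n$. Their union has at most $Ch^{-n}\Lambda$ points. Every $v_i$ with $\|v_i\|\le R_j$ is within $h\max\{\|v_i\|,R_j/\sqrt N\}$ of one of them.

At each net point $g$, agent $i$ reports $f_i(z_i+g)-f_i(z_i)$ to accuracy $\Delta_j/(8N)$, and $\nabla f_i(z_i+g)$ to accuracy $\Delta_j/(8NR_j)$. Let $\hat f(v)$ be the sum of the reported linearizations at the net points nearest to the $v_i$. For $\|v\|\le R_j$, the Taylor errors total at most $\gamma^+h^2R_j^2\le\Delta_j/4$, and the rounding errors total at most $\Delta_j/4$. So the model has the required accuracy.

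Since $f(z)\le f(x^0)$, we have $\|\nabla f(z)\|^2\le2\gamma^+\Delta$. Each reported number therefore needs at most $C\Lambda$ bits. A step of stage $j$ takes at most $C(4^J2^{-j})^n\Lambda^2$ inquiries of either kind per agent, followed by $D$ rounds of relaying.

\medskip\noindent\underline{\bf Total.} Summing over the stages, the number of rounds is at most
\[
C\Big(\frac T{16^J}+1\Big)\Big(\frac{4^{Jn}\Lambda^2}k+D\Big)+CDJ .
\]
For $n\ge2$, take the largest $J$ with $16^J\le\min\{T,(Dk)^{2/n}\}$. For $n=1$, take the largest $J$ with $16^J\le T$. In both cases the total is at most $CR^\star\Lambda^2$. \done

{\footnotesize
\begin{thebibliography}{99}
\bibitem{ZGCL} J. Zhang, S. Ge, T.-H. Chang, and Z.-Q. Luo, ``Decentralized non-convex learning with linearly coupled constraints: Algorithm designs and application to vertical learning problem,'' arXiv:2103.05378.
\bibitem{SH} H. Sun and M. Hong, ``Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms,'' arXiv:1804.02729.
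\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, 2020.
\bibitem{LLX} W. Liu, Q. Lin, and Y. Xu, ``Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems,'' arXiv:2502.17770.
\bibitem{YRK} D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020.
\bibitem{CLZ} Z. Chen, L. Luo, and Z. Zhang, ``Communication lower bounds for distributed convex optimization: Partition data on features,'' arXiv:1612.00599.
\bibitem{Vav} S. A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM Journal on Optimization}, 1993.
\bibitem{BM} S. Bubeck and D. Mikulincer, ``How to trap a gradient flow,'' in \emph{Proc. COLT}, 2020.
\bibitem{HZ} A. Hollender and M. Zampetakis, ``The computational complexity of finding stationary points in non-convex optimization,'' arXiv:2310.09157.
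\bibitem{ZHTS} H. Zhou, A. Han, A. Takeda, and M. Sugiyama, ``The adaptive complexity of finding a stationary point,'' arXiv:2505.09045.
\bibitem{Fixed} ``Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization,'' arXiv:2612.42959.
\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{Journal of Complexity}, 1987.
\bibitem{BDN} Y. Babichenko, S. Dobzinski, and N. Nisan, ``The communication complexity of local search,'' in \emph{Proc. STOC}, 2019.
\bibitem{Ben} C. H. Bennett, ``Time/space trade-offs for reversible computation,'' \emph{SIAM Journal on Computing}, 1989.
\bibitem{NW} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM Journal on Computing}, 1993.
\bibitem{MPR} U. Maurer, K. Pietrzak, and R. Renner, ``Indistinguishability amplification,'' in \emph{Proc. CRYPTO}, 2007.
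\end{thebibliography}}
\end{document}
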